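# THE CRITICAL GROWTH RATE OF THE LOSS IN ROBUST ESTIMATION

Claude

*Autonomous unpublished manuscript*

Beran (1980) gave an asymptotic lower bound for the risk of a fitted parametric distribution and showed that it is attained when the loss is bounded. This paper determines how fast an unbounded loss may grow. The observations are i.i.d., and the model is a regular parametric family of mutually absolutely continuous distributions. The loss is $W(x)$, where $x$ is the Bhattacharyya distance between the fitted and actual distributions of the sample. Every such model has a critical exponent $s^*\in[1,4]$, given by a variational formula. A single estimator sequence attains the bound, over full Hellinger balls of radius $O(n^{-1/2})$ and locally uniformly in the parameter, for all losses of exponential order below $s^*$. For losses of order above $s^*$, the maximum risk of every estimator grows exponentially. The exponent is 4 for a normal mean, 2 for the Poisson and logistic models, and 1 for Student location models. In the logistic model, maximum likelihood already fails above 1. The bound is attainable in all of our models if and only if $[x-\log W(x)]/x^{1/2}\to\infty$, and in the normal location model if and only if $[4x-\log W(x)]/x^{1/2}\to\infty$.

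*AMS subject classification.* Primary 62F35; secondary 62F12, 62C20.

*Key words and phrases.* Robust estimation, unbounded loss, asymptotic minimax bounds, Hellinger neighborhoods, large deviations.

**1. Introduction.** A bounded loss function takes little notice of estimates that are rarely but badly wrong. An unbounded one does, and an estimator which is efficient in the usual sense may then have enormous risk. Is this the fault of the particular estimator, or must every estimator fail once the loss grows quickly enough?

The question arises naturally in the framework of Beran (1980), who judges an estimator $T_n$ by an increasing function of the Hellinger distance between the fitted distribution $P_{T_n}^n$ and the actual distribution $Q^n$ of the sample. His minimax lower bound holds for every loss whose limiting Gaussian risk is finite. His attainment theorem covers bounded losses only. For one unbounded loss he shows that the maximum risk of the sample mean diverges near the normal model, and he leaves open whether another estimator reaches the bound.

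We show that the answer is governed by one number $s^*$ attached to the model. Beran's bound depends on the model only through its dimension, whereas $s^*$ depends on its global geometry. Theorems 1 and 2 identify $s^*$ as the critical exponential growth rate of the loss. Theorem 3 settles the boundary case in two situations: it characterizes the losses for which the bound is attainable in all models satisfying our assumptions, and those for which it is attainable in the normal location model. Even in the latter model, some losses admitted by Beran's lower bound are beyond the reach of every estimator.

Three lines of earlier work are relevant.

(i) Beran (1981) attains local minimax bounds over full Hellinger balls by truncating the score, for bounded loss; see also Rieder (1994). Ibragimov and Has'minskii (1981) obtain convergence of risks for losses of polynomial growth under the exact model. Ruckdeschel (2010) treats untruncated squared error over gross error neighborhoods from which heavily contaminated samples have been removed.

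(ii) Le Cam (1973) and Birgé (2006) construct robust estimators with exponential tails. Golubev and Spokoiny (2009) bound exponential moments of the natural loss of a minimum contrast estimator, for exponents below 1. These results give neither the limiting risk nor the best exponent for a given model. Moderate deviations under contamination are studied by Inglot and Kallenberg (2003).

(iii) Puhalskii and Spokoiny (1998) prove a general minimax theorem for large deviation risks, which determines such risks up to factors $e^{o(n)}$. Our formula for $s^*$ and the lower bound in Theorem 1 are of their type. Kester and Kallenberg (1986) found that large deviation optimality depends on convexity properties of the model.

The main contribution here is to reach the exact local constant, under contamination, throughout the range of exponents that large deviations permit, and to find the second order thresholds of Theorem 3. No moment condition on the score is used beyond finite Fisher information.

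**2. The main results.** For probabilities $P,Q$ on $(\mathscr X,\mathscr A)$ with densities $p,q$, let

$$\rho(P,Q)=\int (pq)^{1/2},\qquad h(P,Q)=\|p^{1/2}-q^{1/2}\|,\qquad D(P,Q)=-\log\rho(P,Q).\tag{2.1}$$

Norms and inner products are those of $L_2$ for a measure dominating the probabilities under discussion. Thus $h^2=2-2\rho\le 2D$. Kullback–Leibler information is $\mathrm{KL}(G,P)=\int\log(dG/dP)\,dG$ if $G\ll P$, and $\infty$ otherwise. The model is $\{P_\theta:\theta\in\Theta\}$, and $r_\theta=p_\theta^{1/2}$. As an argument of $\rho$, $h$, $D$ or KL, $P_\theta$ is abbreviated to $\theta$.

Since $h^2(P^n,Q^n)=2-2e^{-nD(P,Q)}$, Beran's loss $w[h^2(P_{T_n}^n,Q^n)]$ gives the risk

$$R_n(T_n,Q)=E_{Q^n}W[nD(T_n,Q)],\qquad W(x)=w(2-2e^{-x}).\tag{2.2}$$

*Assumption 1.* $\Theta$ is open in $R^k$. The map $\theta\to r_\theta$ is continuously Fréchet differentiable in $L_2$, with derivative $\eta_\theta r_\theta$, and $I(\theta)=4\int\eta_\theta\eta_\theta'\,dP_\theta$ is nonsingular. For each $\theta$, $h(t,\theta)\to0$ implies $t\to\theta$.

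*Assumption 2.* The $P_\theta$ are mutually absolutely continuous.

*Assumption 3.* $W:[0,\infty]\to[0,\infty]$ is nondecreasing. With $Z$ standard normal in $R^k$,

$$K_0(b)=EW(|Z|^2/8+b^2/2)<\infty\quad\text{for every } b\ge0.\tag{2.3}$$

Apart from the normalization $W(0)=0$, which is not needed, Assumption 3 is Beran's condition on the loss, and $K_0(b)$ is his lower bound. It allows $W(x)=e^{sx}$ for every $s<4$, and also losses equal to $\exp(4x-x^{1/2})$ for large $x$.

For compact $C\subset\Theta$ and $b\ge0$, put

$$N_n(C,b)=\{Q:\min_{\theta\in C}h(\theta,Q)\le bn^{-1/2}\},\qquad b_n(Q)=n^{1/2}\inf_{t\in\Theta}h(t,Q).$$

A sequence of $\Theta$-valued estimators $\{T_n\}$ *attains the bound* for $W$ if, for every compact $C$ and every $b$,

$$\lim_{n\to\infty}\ \sup_{Q\in N_n(C,b)}|R_n(T_n,Q)-K_0(b_n(Q))|=0.\tag{2.4}$$

The estimators may not depend on $\theta$, $C$ or $b$. Beran's contamination families lie eventually in sets of the form $N_n(C,b)$, and the argument of $K_0$ in his bound is the limiting maximum of $b_n(Q)$ over the family. So (2.4) gives the conclusion of his Theorem 2 at every $\theta$ and for every such family.

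Call $s\ge0$ *feasible* if, for every probability $G$, every finite $F\subset\Theta$ and every $\epsilon>0$, there is $t\in\Theta$ such that

$$sD(t,\theta)\le \mathrm{KL}(G,\theta)+\epsilon\quad\text{for all }\theta\in F.\tag{2.5}$$

The *critical exponent* $s^*$ is the supremum of the feasible $s$. Informally, a sample from $P_\theta$ resembles one from $G$ with probability $e^{-n\mathrm{KL}(G,\theta)}$. Condition (2.5) asks for one response $t$ to such a sample whose loss $e^{snD(t,\theta)}$ is affordable under each $\theta$.

THEOREM 1. *Under Assumptions 1 and 2, $1\le s^*\le4$. If $\liminf_{x\to\infty}x^{-1}\log W(x)>s^*$, there are a finite set $F\subset\Theta$ and $c>0$ such that, for all large $n$,*

$$\inf_{T_n}\max_{\theta\in F}R_n(T_n,P_\theta)\ge e^{cn}.\tag{2.6}$$

THEOREM 2. *Under Assumptions 1 and 2, there is one estimator sequence which attains the bound for every $W$ satisfying Assumption 3 and $\limsup_{x\to\infty}x^{-1}\log W(x)<s^*$.*

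In particular, the bound $k/4+b^2$ for $W(x)=2x$, the loss of Beran's Example 4, is attained in every model satisfying Assumptions 1 and 2.

At the critical exponent, the relevant growth condition in the two cases treated below is

$$\lim_{x\to\infty}\frac{sx-\log W(x)}{x^{1/2}}=+\infty.\tag{2.7}$$

The *hairpin model* is $P_\theta=N_2(m(\theta),I)$, $\theta\in R$, where $m$ parametrizes by arc length the curve made of the lower half of the unit circle and the half-lines $\{\pm1\}\times[0,\infty)$. It satisfies Assumptions 1 and 2.

THEOREM 3. *Let $W$ satisfy Assumption 3.*

(i) *If (2.7) holds with $s=1$, the bound is attainable in every model satisfying Assumptions 1 and 2. Otherwise it is not attainable in the hairpin model.*

(ii) *In the model $\{N_k(\theta,I):\theta\in R^k\}$, the bound is attainable if and only if (2.7) holds with $s=4$.*

*In both negative cases there are a two-point set $C$ and $b>0$ such that*

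$$\limsup_{n\to\infty}\ \inf_{T_n}\sup_{Q\in N_n(C,b)}R_n(T_n,Q)=\infty.\tag{2.8}$$

*In* (ii), *$b>0$ may be prescribed arbitrarily.*

The estimators in Theorem 3 depend on $W$. The theorems and the following examples are proved in Section 4.

*Example 1.* In a minimal exponential family whose natural parameter space is open and equal to $\Theta$,

$$s^*=\inf_{t\ne\theta}\frac{\mathrm{KL}(t,\theta)}{D(t,\theta)}\ge2.\tag{2.9}$$

Here $s^*=4$ if and only if the sufficient statistic is normal. The binomial, multinomial and Poisson families have $s^*=2$. So does the normal family with unknown mean and variance.

*Example 2.* If $\Theta$ is an interval and a model satisfying Assumptions 1 and 2 has monotone likelihood ratio, then $s^*\ge2$. The logistic and double exponential location models have $s^*=2$. In both, the risk of the maximum likelihood estimator for $W(x)=e^{sx}$ grows exponentially as soon as $s>1$, even without contamination.

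*Example 3.* The Student location model has $s^*=1$ for every number $\nu>0$ of degrees of freedom.

*Example 4.* Let $P_\theta=N_2(m(\theta),I)$, with $m(\theta)=(\cos\theta,\sin\theta)$ and $|\theta|<\alpha\le2\pi/3$. Then $s^*=4\cos^2(\alpha/2)$. Hence every number in $[1,4]$ is the critical exponent of some model.

The two lower bounds have different causes. Theorem 1 involves no contamination: the data occasionally fail to discriminate among distant members of the model, and no fit is acceptable under all of them. The failure in Theorem 3(ii) is due entirely to contamination, since at the exact normal model the sample mean has risk $K_0(0)$ for every $W$. The distributions used to prove (2.8) approach the model along fixed directions, so they belong to Beran's light contamination model.

Neither Assumption 2 nor the compactness of $C$ can simply be dropped. Under the mixture $Q$ of $P_\theta$ with mass $n^{-2}$ at the origin, the sample $(0,\dots,0)$ has positive probability. In a location model with compactly supported density, the fit to this sample is singular to $Q$ for one of any two sufficiently distant values of $\theta$. The risk is then infinite for every unbounded $W$. In the normal model, the same sample makes the risk unbounded as $|\theta|\to\infty$.

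The constructions below establish attainability and are not meant for practical use. In a general model, losses covered by none of the three theorems remain unclassified.

**3. Ancillary results.** Proposition 1 reduces (2.4) to a limit law and uniform integrability. Proposition 2 supplies a local estimator with nearly Gaussian tails. Propositions 3 and 4 are used to construct preliminary estimators. Assumptions 1 and 2 are in force throughout.

A *local sequence* is a sequence $(\theta_n,Q_n)$ with $\theta_n\to\theta\in\Theta$ and $h(\theta_n,Q_n)=O(n^{-1/2})$. Along such a sequence, $E$ and $\Pr$ refer to $Q_n^n$, and inequalities are asserted for large $n$. The letter $c$ denotes positive constants, not always the same, which may depend on the sequence but not on $n$. Write

$$L(t)=nD(t,Q_n),\qquad y_n(t)=n^{1/2}I(\theta)^{1/2}(t-\theta_n),$$

$$g_t=2I(t)^{-1/2}\eta_tr_t,\qquad v_n=2n^{1/2}\langle g_\theta,\,q_n^{1/2}-r_{\theta_n}\rangle .$$

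The components of $g_\theta$ are orthonormal and orthogonal to $r_\theta$, and $v_n$ is bounded. By continuous differentiability, as $t\to\theta$ and $n\to\infty$ jointly,

$$n^{1/2}(r_t-r_{\theta_n})=\tfrac12\,y_n(t)'g_\theta+o(|y_n(t)|).\tag{3.1}$$

PROPOSITION 1. *Along every local sequence,*

$$h(t,\theta_n)\ge c\min(|t-\theta_n|,1)\quad\text{for all }t\in\Theta,\tag{3.2}$$

*and, as $t\to\theta$ and $n\to\infty$,*

$$L(t)=\tfrac18|y_n(t)-v_n|^2+\tfrac12b_n^2(Q_n)+o(1+|y_n(t)|^2).\tag{3.3}$$

*Consequently, under Assumption 3, $\{T_n\}$ attains the bound if, along every local sequence, $y_n(T_n)-v_n\Rightarrow Z$ and the variables $W[L(T_n)]$ are uniformly integrable for large $n$.*

PROOF. Inequality (3.2) follows from (3.1) for $t$ in a neighborhood of $\theta$, and from the last part of Assumption 1 for other $t$. Write $n^{1/2}(q_n^{1/2}-r_{\theta_n})=\frac12v_n'g_\theta+\tau_n$, so that $\tau_n$ is orthogonal to $g_\theta$. By (3.1),

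$$nh^2(t,Q_n)=\tfrac14|y_n(t)-v_n|^2+\|\tau_n\|^2+o(1+|y_n(t)|^2).$$

By (3.2), only bounded $y_n(t)$ matter in the infimum defining $b_n(Q_n)$. Hence $b_n^2(Q_n)=\|\tau_n\|^2+o(1)$. Since $D\sim h^2/2$ as $h\to0$, (3.3) follows.

If (2.4) fails, the difference in (2.4) stays away from zero along a subsequence of some local sequence, and we may suppose that $b_n(Q_n)$ converges there to some $\beta$. By (3.3), $L(T_n)\Rightarrow|Z|^2/8+\beta^2/2$. This law is continuous and $W$ has at most countably many discontinuities. Uniform integrability therefore gives $R_n(T_n,Q_n)\to K_0(\beta)$. Dominated convergence gives $K_0(b_n(Q_n))\to K_0(\beta)$, a contradiction. ∎

The next construction combines Le Cam's device of discretizing a preliminary estimator with the truncated scores of Beran (1981).

PROPOSITION 2. *Let $n^{-1/4}\le\delta_n\to0$ and let $\{U_n\}$ be any estimators. There are estimators $\{S_n\}$ such that the following hold along every local sequence, with $A_n=\{|U_n-\theta_n|\le\delta_n\}$.*

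(i) *$E[e^{sL(S_n)};A_n]=O(1)$ for every $s<4$.*

(ii) *If $\Pr(A_n)\to1$, then $y_n(S_n)-v_n\Rightarrow Z$.*

PROOF. Put $a_n=\delta_n^{-1/2}$. For $u\in\Theta$, let $\psi_u$ equal $2I(u)^{-1/2}\eta_u$ where this vector has length at most $a_n$, and zero elsewhere. Let $\bar\psi_u$ be its sample average. Define $S_n(u)$ as a minimizer of $|\bar\psi_u-\int\psi_u\,dP_t|$ over the finite set

$$\{t\in\Theta\cap(u+n^{-1}\mathbb Z^k):|t-u|\le3\delta_n\}.$$

Round $U_n$ to a nearest point $u$ of the lattice $k^{-1/2}\delta_n\mathbb Z^k$. Set $S_n=S_n(u)$ if $u\in\Theta$, and $S_n=U_n$ otherwise.

First consider nonrandom $u_n$ with $|u_n-\theta_n|\le2\delta_n$, and write $\psi=\psi_{u_n}$. The set on which truncation occurs has $P_{u_n}$-probability at most $k/a_n^2$, so its $P_\theta$-probability tends to zero. As $g_{u_n}\to g_\theta$, we get $\psi r_{u_n}\to g_\theta$ in $L_2$.

Let $f$ be $q_n^{1/2}$, or any $r_t$ with $|t-u_n|\le3\delta_n$. Then $\|\psi(f-r_{u_n})\|=O(a_n\delta_n)\to0$, so $\psi f\to g_\theta$ uniformly in $f$. For two such functions,

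$$\int\psi(f_1^2-f_2^2)=\langle\psi f_1+\psi f_2,f_1-f_2\rangle=2\langle g_\theta,f_1-f_2\rangle+o(\|f_1-f_2\|).\tag{3.4}$$

Also, the covariance matrix of $\psi$ under $Q_n$ tends to the identity. Since $a_n=o(n^{1/2})$, Lindeberg's theorem gives

$$Z_n=n^{1/2}\Big(\bar\psi-\int\psi\,dQ_n\Big)\Rightarrow Z.$$

Put $z=Z_n+v_n$. By (3.1) and (3.4),

$$n^{1/2}\Big(\bar\psi-\int\psi\,dP_t\Big)=z-y_n(t)+o(1+|y_n(t)|),\tag{3.5}$$

with a remainder that is nonrandom and uniform over $|t-u_n|\le3\delta_n$.

The image of this ball under $y_n$ is an ellipsoid. It contains a ball about $0$ whose radius tends to infinity, and it lies in the ball about $0$ of radius $\kappa n^{1/2}\delta_n$, for a constant $\kappa$. The images of the candidate points $t$ are $O(n^{-1/2})$-dense in it. Let $\pi$ be the projection of $z$ on the ellipsoid, and let $Y=y_n(S_n(u_n))$. Both $|\pi|$ and $|z-\pi|$ are at most $|z|$. Comparing $Y$ with the candidate nearest to $\pi$ in (3.5) gives

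$$|z-Y|\le|z-\pi|+o(1+|z|+|Y|).$$

Hence $|Y|\le3(1+|z|)$ and, by convexity of the ellipsoid,

$$|Y-\pi|^2\le|z-Y|^2-|z-\pi|^2=o(1+|z|^2),$$

uniformly over samples. It follows that

$$Y=Z_n+v_n+o_p(1),\qquad |Y|\le(1+o(1))\min(|Z_n|,\kappa n^{1/2}\delta_n)+O(1).\tag{3.6}$$

Since $a_n\delta_n\to0$, Bernstein's inequality gives $\Pr(e'Z_n\ge x)\le\exp[-(1-o(1))x^2/2]$, uniformly over unit vectors $e$ and $0\le x\le\kappa n^{1/2}\delta_n$. Using a finite net of directions we obtain, for each $\epsilon>0$ and the same range of $x$,

$$\Pr(|Z_n|\ge x)\le c_\epsilon\exp[-(1-\epsilon)x^2/2].$$

Together with (3.3) and (3.6), this proves $E\exp[sL(S_n(u_n))]=O(1)$ for $s<4$.

On $A_n$, the rounded value of $U_n$ is one of a bounded number of nonrandom points $u_n$ as above. Summing over them proves (i). For two such choices, the functions $\psi q_n^{1/2}$ have the same limit in $L_2$, so the corresponding variables $Z_n$ differ by $o_p(1)$. Thus (3.6) proves (ii). ∎

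The following proof uses finite partitions, as in the treatment of Sanov's theorem by Groeneboom, Oosterhoff and Ruymgaart (1979).

PROPOSITION 3. *Let $s>0$ be feasible, let $C\subset\Theta$ be compact, and let $\epsilon>0$. There are $\gamma>0$ and estimators $\{U_n\}$ such that, for all large $n$ and all $Q$ with $\min_{\theta\in C}h(\theta,Q)\le\gamma$,*

$$E_{Q^n}\exp[snD(U_n,Q)]\le e^{2n\epsilon}.$$

PROOF. The model is separable in $L_1$. Hence there is a countably generated $\sigma$-field $\mathscr B$ for which all ratios $dP_t/dP_\theta$ have measurable versions. Let $\mathscr B_1\subset\mathscr B_2\subset\cdots$ be finite fields generating $\mathscr B$, and let $\mathrm{KL}_m$ denote information computed on $\mathscr B_m$.

We claim that some $m$ has the following property. For every probability $G$ on $\mathscr B_m$ there is $t(G)\in\Theta$ with

$$sD(t(G),Q)\le\mathrm{KL}_m(G,Q)+\epsilon\quad\text{whenever }\min_{\theta\in C}h(\theta,Q)\le1/m.\tag{3.7}$$

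Given this, let $U_n$ be $t(\cdot)$ evaluated at the empirical distribution on $\mathscr B_m$. That distribution has at most $(n+1)^d$ possible values, where $d$ is the number of atoms. Each value $G$ has probability at most $\exp[-n\mathrm{KL}_m(G,Q)]$. The expectation in the proposition is then at most $(n+1)^de^{n\epsilon}$, as required.

Suppose that the claim is false. Then for each $m$ there is $G_m$ such that every $t$ violates (3.7) at some $Q_{m,t}$. Pass to a subsequence along which $G_m$ converges setwise, on the countable field $\bigcup_j\mathscr B_j$, to a finitely additive $G$. For each $t$, a further subsequence of $Q_{m,t}$ converges in Hellinger distance to some $P_{\theta(t)}$ with $\theta(t)\in C$. Now $\mathrm{KL}_j\le\mathrm{KL}_m$ for $j\le m$, and $\mathrm{KL}_j$ is lower semicontinuous. Therefore

$$\mathrm{KL}_j(G,\theta(t))\le sD(t,\theta(t))-\epsilon<\infty\quad\text{for all }j\text{ and }t.$$

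Let $\theta_0$ be one of the points $\theta(t)$. The densities of $G$ with respect to $P_{\theta_0}$ on $\mathscr B_j$ form a martingale bounded in $L\log L$. Its $L_1$ limit is a $\mathscr B$-measurable density, which extends $G$ to a probability on $\mathscr A$. All ratios $dG/dP_\theta$ are then $\mathscr B$-measurable. Martingale convergence and Fatou's lemma give

$$\mathrm{KL}(G,\theta(t))\le sD(t,\theta(t))-\epsilon\quad\text{for all }t\in\Theta.\tag{3.8}$$

It remains to replace the points $\theta(t)$ by finitely many. Let $\Theta_0=\{t:sD(t,\theta_0)\le\mathrm{KL}(G,\theta_0)+\epsilon\}$. By feasibility this set is nonempty, and $\rho(t,\theta_0)$ is bounded away from zero on it. For every $\theta$ and $M>0$, Cauchy–Schwarz gives

$$\rho(t,\theta_0)\le M\rho(t,\theta)+[P_{\theta_0}(r_{\theta_0}>Mr_\theta)]^{1/2}.$$

By Assumption 2 the last term tends to zero as $M\to\infty$. So $\inf_{t\in\Theta_0}\rho(t,\theta)>0$ for each $\theta$. Since $|\rho(t,\theta)-\rho(t,\theta')|\le h(\theta,\theta')$, this infimum is continuous in $\theta$, and the functions $D(t,\cdot)$, $t\in\Theta_0$, are uniformly bounded and equicontinuous on $C$.

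By the Arzelà–Ascoli theorem, there are $t_1,\dots,t_N$ such that each of these functions is uniformly within $\epsilon/(3s)$ of some $D(t_i,\cdot)$. Put $F=\{\theta_0,\theta(t_1),\dots,\theta(t_N)\}$. By (3.8) and the definition of $\Theta_0$, every $t\in\Theta$ satisfies $sD(t,\theta)>\mathrm{KL}(G,\theta)+\epsilon/2$ for some $\theta\in F$. This contradicts feasibility. ∎

The last proposition is a version of the tests between Hellinger balls in Birgé (2013). We include a proof because the form of the remainder matters.

PROPOSITION 4. *For each $n$ and $t\ne t'$ there is a positive function $f_{t,t'}=1/f_{t',t}$ such that, with $x=nD(t,t')$, the inequality $h(t,Q)\le bn^{-1/2}$ implies*

$$Q^n\Big[\prod_{i=1}^n f_{t,t'}(X_i)\ge1\Big]\le\exp[-x+3(b+1)^2x^{1/2}e^{x/n}].$$

PROOF. Write $h=h(t,t')$ and $\rho=\rho(t,t')=e^{-x/n}$. By Markov's inequality and $nh^2\le2x$, it suffices to arrange that

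$$\int f_{t,t'}\,dQ\le\rho+2(b+1)^2hn^{-1/2}.\tag{3.9}$$

If $n^{1/2}h\le2$, the function $1$ will do. Otherwise put

$$\epsilon=(n^{1/2}h)^{-1},\quad\Delta=r_{t'}-r_t,\quad u=r_t+\epsilon\Delta,\quad v=r_{t'}-\epsilon\Delta,\quad f=f_{t,t'}=v/u,$$

using everywhere positive versions of the likelihood ratios to define $f$. Then $f\le1/\epsilon$, and interchanging $t$ and $t'$ inverts $f$. We have

$$\int(f-1)\,dQ=\int(f-1)(q^{1/2}-u)^2+\langle v-u,\,2q^{1/2}-u\rangle.$$

As $\|q^{1/2}-u\|\le(b+1)n^{-1/2}$, the first term is at most $(b+1)^2hn^{-1/2}$. The second equals

$$(1-2\epsilon)\langle\Delta,\ r_t+2(q^{1/2}-r_t)-\epsilon\Delta\rangle\le-h^2/2+(2b+1)hn^{-1/2}.$$

Adding the two bounds proves (3.9). ∎

We also need a perturbation inequality. If $nD(P,P')\le x$ and $h(P,\tilde P)+h(P',\tilde P')\le\lambda n^{-1/2}$, then

$$nD(\tilde P,\tilde P')\le x+(3\lambda x^{1/2}+\lambda^2)e^{x/n},\tag{3.10}$$

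provided that the added term is at most $n$. Indeed, the triangle inequality for $h$ gives $\rho(\tilde P,\tilde P')\ge e^{-x/n}-[\lambda(2x)^{1/2}+\lambda^2/2]/n$, and $-\log(1-a)\le2a$ for $0\le a\le\frac12$.

**4. Proofs of the main results.** Let $\bar P$ have density $(pp')^{1/2}/\rho(P,P')$. For every $G$,

$$\mathrm{KL}(G,P)+\mathrm{KL}(G,P')=2D(P,P')+2\mathrm{KL}(G,\bar P)\ge2D(P,P').\tag{4.1}$$

PROOF OF THEOREM 1. Given $G$ and $F$, let $t$ minimize $\mathrm{KL}(G,\cdot)$ over $F$. By (4.1), $D(t,\theta)\le\mathrm{KL}(G,\theta)$ on $F$. Thus $s^*\ge1$.

Next let $s$ be feasible. Apply (2.5) with $F=\{\theta_0,\theta_1\}$ and the corresponding $G=\bar P$. Adding the two inequalities gives

$$2D(\theta_0,\theta_1)+2\epsilon\ge\tfrac s2[h^2(t,\theta_0)+h^2(t,\theta_1)]\ge\tfrac s4h^2(\theta_0,\theta_1).$$

Letting $\epsilon\to0$ and then $\theta_1\to\theta_0$ shows that $s\le4$.

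For (2.6) we use the change of measure of Bahadur (1960). Choose $s>s^*$ with $W(x)\ge e^{sx}$ for large $x$, and choose $G,F,\epsilon$ for which (2.5) has no solution. Points at which $J_\theta=\mathrm{KL}(G,\theta)$ is infinite may be deleted from $F$. For any $T_n$, the events $B_\theta=\{sD(T_n,\theta)>J_\theta+\epsilon\}$, $\theta\in F$, cover the sample space. One of them has $G^n$-probability at least $1/|F|$.

By the law of large numbers, $dG^n/dP_\theta^n\le e^{n(J_\theta+\epsilon/2)}$ for all $\theta\in F$, with $G^n$-probability tending to one. Hence, for $n$ beyond a threshold not depending on $T_n$, some $\theta\in F$ has

$$P_\theta^n(B_\theta)\ge(2|F|)^{-1}e^{-n(J_\theta+\epsilon/2)}.$$

The loss on $B_\theta$ is at least $e^{n(J_\theta+\epsilon)}$, and (2.6) follows. ∎

Say that compact sets $C_n\subset\Theta$ *exhaust* $\Theta$ if each compact subset of $\Theta$ lies in all but finitely many of them. Given such sets, numbers $\beta_n>0$, and estimators $U_n,S_n$ as in Proposition 2, define

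$$T_n=\begin{cases}S_n&\text{if }U_n\in C_n\text{ and }h(S_n,U_n)\le\beta_n,\\ U_n&\text{otherwise.}\end{cases}\tag{4.2}$$

PROOF OF THEOREM 2. Because $F$ is finite and $\epsilon$ is arbitrary in (2.5), $s^*$ is itself feasible. Apply Proposition 3 to $s^*$, to the $m$th set of an exhaustion of $\Theta$, and to $\epsilon=1/(2m)$. Denote the resulting radius by $\gamma_m$. Let $m=m(n)\le n$ tend to infinity so slowly that the conclusion holds at sample size $n$ and $n^{1/2}\gamma_{m(n)}\to\infty$. With $\delta_n=m(n)^{-1/9}$, this gives estimators $U_n$ such that, along every local sequence,

$$Ee^{s^*L(U_n)}\le\exp(n\delta_n^9).\tag{4.3}$$

Note that $n\delta_n^8\to\infty$. Since $\rho$ is positive and continuous on $\Theta^2$, we can let $C_n$ exhaust $\Theta$ so slowly that $\rho\ge2\delta_n$ on $C_n^2$. Take $S_n$ from Proposition 2, and define $T_n$ by (4.2) with $\beta_n=\delta_n^4$.

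Fix a local sequence and $0<s<s^*$. By (4.3) and Hölder's inequality, every event $B$ satisfies

$$E[e^{sL(U_n)};B]\le\exp(n\delta_n^9)\Pr(B)^{1-s/s^*}.\tag{4.4}$$

We divide the sample space into three parts.

*The event $A_n^c$.* Here $L(U_n)\ge cn\delta_n^2$ by (3.2), so (4.3) gives $\Pr(A_n^c)\le\exp(-cn\delta_n^2)$. If $T_n\ne U_n$, then $U_n\in C_n$. In that case

$$\rho(U_n,Q_n)\ge2\delta_n-O(n^{-1/2})\ge\delta_n,\qquad\rho(T_n,Q_n)\ge\rho(U_n,Q_n)-\delta_n^4.$$

Thus $L(T_n)\le L(U_n)+2n\delta_n^3$ for every sample. By (4.4),

$$E[e^{sL(T_n)};A_n^c]\le\exp(2sn\delta_n^3+n\delta_n^9-cn\delta_n^2)\to0.$$

*The event $B_n=A_n\cap\{T_n\ne S_n\}$.* On $A_n$ we have $U_n\in C_n$. So on $B_n$, $h(S_n,U_n)>\delta_n^4$, and one of $L(S_n),L(U_n)$ exceeds $n\delta_n^8/8$. By (4.3) and Proposition 2(i), $\Pr(B_n)\le\exp(-cn\delta_n^8)$. As $T_n=U_n$ on $B_n$, (4.4) gives $E[e^{sL(T_n)};B_n]\to0$.

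*The event $A_n\cap\{T_n=S_n\}$.* Its probability tends to one. Its contribution to $Ee^{sL(T_n)}$ is bounded, by Proposition 2(i).

Consequently $Ee^{sL(T_n)}=O(1)$ for every $s<s^*$. This makes $W[L(T_n)]$ uniformly integrable for each $W$ in the theorem. By Proposition 2(ii), $y_n(T_n)-v_n\Rightarrow Z$. Proposition 1 completes the proof. ∎

PROOF OF THEOREM 3. Replacing $W$ by $W+1$ affects none of (2.4), (2.7) and (2.8), so assume $W\ge1$. Under (2.7) there is a nondecreasing function $\omega$, tending to infinity, such that

$$W(x)\le\exp[sx-\omega(x)x^{1/2}],\qquad x\ge1.\tag{4.5}$$

*Sufficiency in* (i). Choose $M_n\to\infty$ with $M_n\le\log n$ and $M_n^2=o(\omega(n^{1/3}))$. Let $C_n\subset[-M_n,M_n]^k$ exhaust $\Theta$ so slowly that $\rho\ge1/M_n$ on $C_n^2$. For large $n$, the set $\Lambda_n=C_n\cap n^{-1/2}\mathbb Z^k$ is nonempty and has at most $n^k$ points.

For distinct $t,t'\in\Lambda_n$, say that $t'$ *beats* $t$ if $\prod_if_{t,t'}(X_i)\ge1$. Of any two points, at least one beats the other. Let $V(t)$ be the maximum of $nD(t,t')$ over the points $t'$ that beat $t$, with $V(t)=0$ if there are none. Following Birgé (2006), let $U_n$ minimize $V$ over $\Lambda_n$. Take $S_n$ from Proposition 2 with $\delta_n=n^{-1/4}$, and define $T_n$ by (4.2) with $\beta_n=M_nn^{-1/2}$.

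Fix a local sequence. Let $t_n\in\Lambda_n$ be nearest to $\theta_n$; then $(t_n,Q_n)$ is also a local sequence. Put $V_n=V(t_n)$ and $x_t=nD(t,t_n)$. We have

$$nD(U_n,t_n)\le\max[V(U_n),V(t_n)]=V_n.$$

If $V_n>0$, then $V_n=x_t$ for some $t$ that beats $t_n$. By Proposition 4, every $\Phi\ge0$ with $\Phi(0)=0$ satisfies

$$E\Phi(V_n)\le\sum_{t\in\Lambda_n}\Phi(x_t)\exp[-x_t+cx_t^{1/2}e^{x_t/n}].\tag{4.6}$$

Let $H_n=\{V_n\le n^{1/3}\}$. By (3.2), $x_t\le n^{1/3}$ implies $n^{1/2}|t-t_n|\le cx_t^{1/2}$. Hence $H_n\subset A_n$, and the sum of $\exp(-x_t^{1/2})$ over these $t$ is bounded in $n$. On $H_n$, (3.10) gives $L(U_n)\le V_n+c(V_n^{1/2}+1)$. For all sufficiently large $a$, (4.5) and (4.6) therefore yield

$$E[W(L(U_n));\,a<V_n\le n^{1/3}]\le\sum_{a<x_t\le n^{1/3}}\exp[(c-\omega(a))x_t^{1/2}]\le c\exp(-a^{1/2}).\tag{4.7}$$

On $H_n^c$, use (3.10) with $\lambda=M_n+O(1)$. Since $e^{V_n/n}\le M_n$, it gives $L(T_n)\le V_n+cM_n^2V_n^{1/2}$, the added term being $o(n)$. Thus

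$$E[W(L(T_n));H_n^c]\le\sum_{x_t>n^{1/3}}\exp[(cM_n^2-\omega(n^{1/3}))x_t^{1/2}]\le n^k\exp(-n^{1/6}).\tag{4.8}$$

Now

$$W[L(T_n)]\le W[L(S_n)]1_{A_n}+W[L(U_n)]1_{H_n}+W[L(T_n)]1_{H_n^c}.$$

The three terms are uniformly integrable by Proposition 2(i), (4.7) and (4.8), respectively.

As $W\ge1$, (4.7) and (4.8) also show that $V_n=O_p(1)$. So $\Pr(A_n)\to1$, and both $L(U_n)$ and $L(S_n)$ are $O_p(1)$. Since $M_n\to\infty$, it follows that $\Pr(T_n=S_n)\to1$. Propositions 2(ii) and 1 now give (2.4).

*Sufficiency in* (ii). Put $a_n=(\log n)^{2/3}$. Choose $M_n\to\infty$ so that, for large $n$, $M_n\le(\log n)^{1/4}$ and $\exp(M_n^3)\le\omega(n/8)$. Let $T_n$ be the projection of $n^{-1}\sum_iX_i1\{|X_i|\le a_n\}$ on the ball $\{|t|\le M_n\}$.

Fix a local sequence and put $\psi(x)=x1\{|x|\le a_n\}-\theta_n$. Then $|\psi(x)|\le\min(|x-\theta_n|,2a_n)$, and $\psi(x)=x-\theta_n$ outside a set of $P_{\theta_n}$-probability at most $n^{-2}$. Hence $\int\psi\,dP_{\theta_n}=O(n^{-1})$, and both $\psi r_{\theta_n}$ and $\psi q_n^{1/2}$ tend to $g_\theta$. Identity (3.4) and Lindeberg's theorem give $n^{1/2}\bar\psi-v_n\Rightarrow Z$. The projection is inactive with probability tending to one, so $y_n(T_n)-v_n\Rightarrow Z$.

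For $|\lambda|\le2M_n$, let $f=e^{\lambda'\psi}-1$. From $|f|\le|\lambda||\psi|e^{|\lambda||\psi|}$ we get

$$\sup|f|\le n^{1/2}|\lambda|,\qquad\|fr_{\theta_n}\|\le c|\lambda|e^{c|\lambda|^2}.$$

The second bound also holds with $x-\theta_n$ in place of $\psi$. Therefore, by Cauchy–Schwarz,

$$\begin{aligned}\int f\,dQ_n&=\int f\,dP_{\theta_n}+2\langle fr_{\theta_n},q_n^{1/2}-r_{\theta_n}\rangle+\int f\,(q_n^{1/2}-r_{\theta_n})^2\\&\le e^{|\lambda|^2/2}-1+cn^{-1/2}|\lambda|e^{c|\lambda|^2}.\end{aligned}$$

Put $\xi=n^{1/2}|T_n-\theta_n|$, so that $\xi\le n^{1/2}\min(|\bar\psi|,2M_n)$. Let $j$ be an integer with $1\le j\le2M_nn^{1/2}$. If $\xi\ge j$, then $n^{1/2}u'\bar\psi\ge j-1$ for some $u$ in a $(1/j)$-net of the unit sphere having at most $(3j)^k$ points. Markov's inequality with $\lambda=jn^{-1/2}u$ gives

$$\Pr(\xi\ge j)\le\exp[-j^2/2+cje^{cj^2/n}].$$

In this model $nD(T_n,\theta_n)=\xi^2/8$. If $\xi<j+1$, then (3.10) gives $L(T_n)\le j^2/8+cje^{cj^2/n}$; its proviso holds because $M_n^2\le(\log n)^{1/2}$. By (4.5), for large $j$,

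$$E[W(L(T_n));\,j\le\xi<j+1]\le\exp\big[j\{ce^{cj^2/n}-\omega(j^2/8)/3\}\big].$$

This is at most $e^{-j}$ for all $j\ge j_0$, where $j_0$ does not depend on $n$. For $j\le n^{1/2}$ the reason is that $\omega\to\infty$. For $j>n^{1/2}$ it is that $\exp(4cM_n^2)=o(\omega(n/8))$. Uniform integrability follows, and Proposition 1 applies.

*Necessity in* (i) *and* (ii). In the hairpin model, take $s=1$ and let $P_\pm$ have means $(\pm1,2)$. In the normal model, take $s=4$ and let $P_\pm$ have means $(\pm d,0,\dots,0)$. Put $D_0=D(P_+,P_-)$ and $\rho=e^{-D_0}$. Every point of the hairpin is at distance at least 2 from one of $(\pm1,2)$. Every point of $R^k$ is at distance at least $d$ from one of $(\pm d,0,\dots,0)$. So, in both models,

$$\min_\pm\rho(P_t,P_\pm)\le\rho^{1/s}\quad\text{for all }t.\tag{4.9}$$

With $\epsilon=bn^{-1/2}$, define $Q_\pm$ by

$$q_\pm^{1/2}=\frac{r_\pm+\epsilon r_\mp}{(1+2\epsilon\rho+\epsilon^2)^{1/2}}.$$

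Projection on the unit ball of $L_2$ is a contraction, so $h(P_\pm,Q_\pm)\le\epsilon$. By (4.9), every $t$ satisfies

$$\max_\pm nD(t,Q_\pm)\ge x_n:=nD_0/s-bn^{1/2}\rho^{-1/s}.$$

Consequently, for every $T_n$ and large $n$,

$$R_n(T_n,Q_+)+R_n(T_n,Q_-)\ge W(x_n)\int\min(dQ_+^n,dQ_-^n).\tag{4.10}$$

The affinity $\rho_n=\rho(Q_+,Q_-)$ equals $[\rho(1+\epsilon^2)+2\epsilon]/(1+2\epsilon\rho+\epsilon^2)$. Thus $\rho_n\ge\rho$ and

$$n\log\rho_n=-nD_0+2bn^{1/2}(\rho^{-1}-\rho)+O(1).$$

Let $G$ have density $(q_+q_-)^{1/2}/\rho_n$, and let $\ell=\log(q_+/q_-)$. A reflection interchanges $Q_+$ and $Q_-$, so $\ell$ is symmetrically distributed under $G$. Moreover $\int\ell^2\,dG\le4\int e^{|\ell|/2}\,dG\le8/\rho$. By Jensen's inequality,

$$\int\min(dQ_+^n,dQ_-^n)=\rho_n^n\,E_{G^n}\exp\Big[-\tfrac12\Big|\sum_i\ell(X_i)\Big|\Big]\ge\rho_n^n\exp[-(2n/\rho)^{1/2}].$$

If (2.7) fails, there are $M>0$ and $z_j\to\infty$ with $\log W(z_j)\ge sz_j-Mz_j^{1/2}$. Let $n$ be the first index for which $x_n\ge z_j$. Since $x_n$ has bounded increments and $x_n\le nD_0$,

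$$\log W(x_n)\ge sx_n-M(nD_0)^{1/2}-O(1).$$

Along these indices, the logarithm of the right side of (4.10) is at least

$$n^{1/2}\Big[b\big(2\rho^{-1}-2\rho-s\rho^{-1/s}\big)-(2/\rho)^{1/2}-M(\log\rho^{-1})^{1/2}\Big]-O(1).$$

In the normal model, for any given $b>0$, the bracket is positive when $d$ is large, because $\rho=e^{-d^2/2}\to0$. In the hairpin model $\rho=e^{-1/2}$, and the coefficient of $b$ is $e^{1/2}-2e^{-1/2}>0$. There the bracket is positive when $b$ is large. This proves (2.8). ∎

The examples use three consequences of (2.5). First, take $G=P_u$ and $F=\{u,\theta\}$. As $\epsilon\to0$, the solutions $t$ must converge to $u$. Hence

$$s^*\le\mathrm{KL}(u,\theta)/D(u,\theta).\tag{4.11}$$

Second, suppose that a reflection of the sample space interchanges $P_{\theta_0}$ and $P_{\theta_1}$. For $G=\bar P$, both terms on the left of (4.1) equal $D(\theta_0,\theta_1)$. Hence

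$$s^*\le D(\theta_0,\theta_1)\big/\inf_t\max[D(t,\theta_0),D(t,\theta_1)].\tag{4.12}$$

Third, let $\Theta$ be an interval. Suppose that for each $G$ there are relatively closed intervals $\Gamma_\theta\ni\theta$, on which $sD(\cdot,\theta)\le\mathrm{KL}(G,\theta)$, such that

$$[\theta_0,\theta_1]\subset \Gamma_{\theta_0}\cup \Gamma_{\theta_1}\quad\text{whenever }\theta_0<\theta_1.\tag{4.13}$$

By connectedness these intervals meet pairwise. So any finitely many have a common point, and $s$ is feasible.

PROOF FOR EXAMPLE 1. By (4.11), $s^*$ is at most the infimum in (2.9). Conversely, let $G$ be given. We may suppose that $\mathrm{KL}(G,\theta_0)<\infty$ for some $\theta_0$. Then $G\ll P_{\theta_0}$, and the sufficient statistic is $G$-integrable because it has an exponential moment under $P_{\theta_0}$.

For $0<a<1$, its mean under $G_a=(1-a)G+aP_{\theta_0}$ is interior to the convex support, and so equals its mean under some $P_t$. For all $\theta$,

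$$\mathrm{KL}(t,\theta)=\mathrm{KL}(G_a,\theta)-\mathrm{KL}(G_a,t)\le\mathrm{KL}(G,\theta)+a\,\mathrm{KL}(\theta_0,\theta).$$

Taking $a$ small shows that the infimum in (2.9) is feasible. It is at least 2, by (4.1) with $G=P$.

If $\kappa$ is the cumulant function, then

$$\mathrm{KL}(t,t+u)-4D(t,t+u)=-\tfrac1{12}\kappa'''(t)[u,u,u]+O(|u|^4).$$

Thus $s^*=4$ forces $\kappa$ to be quadratic, in which case $\mathrm{KL}=4D$ identically.

In the three discrete families, let $P_t$ tend to the unit mass at an extreme point $x$ of the support. Then $\mathrm{KL}(t,\theta)$ and $2D(t,\theta)$ both tend to $-\log P_\theta\{x\}$. For $N(0,\sigma^2)$ and $N(0,1)$, both equal $\log(1/\sigma)+O(1)$ as $\sigma\to0$. ∎

PROOF FOR EXAMPLE 2. For $\theta_0\le t\le\theta_1$, the ratios $r_{\theta_0}/r_t$ and $r_{\theta_1}/r_t$ are monotone in opposite directions. They are therefore nonpositively correlated under $P_t$, which says that

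$$D(\theta_0,t)+D(t,\theta_1)\le D(\theta_0,\theta_1).$$

So the sets $\Gamma_\theta=\{t:2D(t,\theta)\le\mathrm{KL}(G,\theta)\}$ are intervals, and (4.1) gives (4.13). Hence $s^*\ge2$.

The logistic and double exponential densities are log-concave and lie between two multiples of $e^{-|x|}$. As $d\to\infty$, $\mathrm{KL}(P_d,P_0)=d+O(1)$ and $D(P_d,P_0)=d/2-\log d+O(1)$. By (4.11), $s^*=2$.

The failure of maximum likelihood reflects the link between breakdown and tail behavior (cf. He, Jurečková, Koenker and Portnoy (1990)). In both models the score $\psi$ is nondecreasing with limits $\pm1$. Given $s>1$, choose $a\in(\frac12,\min(1,s/2))$, and choose $x_0$ with $a\psi(x_0)>1-a$. If the first $\lceil an\rceil$ observations exceed $d+x_0$, then $\sum_i\psi(X_i-d)>0$, and the estimate is at least $d$. Under $P_0$, its risk is therefore at least

$$\exp\{sn[d/2-\log d-c]-\lceil an\rceil(d+c)\},$$

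with $c$ independent of $d$ and $n$. For large fixed $d$ this grows exponentially in $n$. ∎

PROOF FOR EXAMPLE 3. The root density lies between two multiples of $(1+|x|)^{-(\nu+1)/2}$. By symmetry, $\rho(P_0,P_d)$ is twice the integral of $r_0r_d$ over $x<d/2$. Splitting this range at $-d/2$ gives

$$D(P_0,P_d)\sim\min[\nu,(\nu+1)/2]\log d\qquad(d\to\infty).$$

Apply (4.12) to the points $\pm d$. Then $s^*\le D(P_0,P_{2d})/\inf_{u\ge d}D(P_0,P_u)$, which tends to 1. Theorem 1 gives the reverse inequality. ∎

PROOF FOR EXAMPLE 4. Here $D(t,\theta)=|m(t)-m(\theta)|^2/8$. Let $0<\beta<\alpha$. For every $t$, the angle $|t|+\beta$ lies in $[\beta,2\pi-\beta]$. So $m(t)$ is at distance at least $2\sin(\beta/2)$ from one of the points $m(\pm\beta)$, which are $2\sin\beta$ apart. By (4.12), $s^*\le4\cos^2(\beta/2)$. Let $\beta\to\alpha$.

For the converse, we may suppose that $\mathrm{KL}(G,\theta)$ is finite for some $\theta$. Then $G$ has a mean $z$, and $\mathrm{KL}(G,\theta)\ge|z-m(\theta)|^2/2$ for all $\theta$. The function $\chi(u)=2\sin(\min(u,\pi)/2)$ is concave and nondecreasing on $[0,\infty)$, and $|m(t)-m(\theta)|\le\chi(|t-\theta|)$. Put

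$$\Gamma_\theta=\{t:\cos(\alpha/2)\,\chi(|t-\theta|)\le|z-m(\theta)|\}.$$

On this interval, $4\cos^2(\alpha/2)D(t,\theta)\le\mathrm{KL}(G,\theta)$. If $\theta_0\le t\le\theta_1$ and $\beta=(\theta_1-\theta_0)/2$, then

$$\cos(\alpha/2)[\chi(t-\theta_0)+\chi(\theta_1-t)]\le4\cos(\beta/2)\sin(\beta/2)=|m(\theta_0)-m(\theta_1)|.$$

The triangle inequality now gives (4.13), so $4\cos^2(\alpha/2)$ is feasible. ∎
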